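# Identification of ARX Systems with Binary Observations under Median-Zero Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*—A constant can be identified through a *binary* sensor with an adjustable threshold even if only the *conditional median* of the noise is known. We determine what happens under this assumption when the system has *autoregressive* dynamics. For stable ARX systems with $p$ poles and noise bounded by a nondecreasing sequence $B_t$, a consistent method exists *if and only if* $\liminf B_n/(\log n)^{1/p}=0$. The threshold has to be *randomized*. For bounded noise, the optimal worst-case error after $n$ observations is of order $(\log\log n/\log n)^{1/p}$. A *second threshold* improves this to $n^{-1/(p+2)}$, and no fixed number of thresholds does better, although exact outputs allow the rate $n^{-1/2}$. The lower bounds hold for every bounded input, including inputs generated by feedback.

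## I. INTRODUCTION

Much of the theory of identification from quantized data assumes a known noise distribution [11]. Csáji and Weyer [2] showed that this knowledge is not needed if the threshold of the sensor can be adjusted. Their stochastic approximation estimate of a constant is strongly consistent under dependent, nonstationary noise with a well-separated conditional median at zero. They noted that finite impulse response (FIR) systems reduce to this case, and left other dynamical systems for future work.

The same authors later approached ARX systems through FIR approximation [3]. Adaptive thresholds have also been used for efficient estimation of linear regressions [12] and for nonparametric identification [13]. Recently, Guo et al. [4] obtained the rate $(\log n/n)^{1/3}$ for FIR systems with a fixed threshold under a conditional median assumption. For systems with poles, efficient methods are known under Gaussian noise, based either on maximum likelihood [9] or on an encoder that processes the exact outputs [7]. To our knowledge, it has remained open whether an ARX system is identifiable from a binary sensor under the noise model of [2].

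The difficulty is that the regressor contains past outputs, and a binary sensor only places each of them in a half-line. We show that identification is nevertheless possible, find the exact limit on the growth of the noise, and determine the minimax rate for every fixed number of thresholds. In this model a single threshold makes the required sample size *exponential* in the inverse accuracy, whereas with two thresholds it is polynomial.

Our estimator uses rare observation patterns, in which several consecutive outputs are likely to be close to their thresholds. It is related in spirit to inference from inequalities with interval data [8] and to identification from extreme events [6]. We also use inverse probability weighting [5], tournaments of tests [1] and two-point lower bounds [10]. The main new steps are a localization argument (Lemma 2) and a construction of noises that keep two systems indistinguishable (Lemmas 3 and 4).

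## II. PRELIMINARIES

### A. Problem Setting

Consider, for $t\ge1$, the system

$$X_t\triangleq\varphi_t^{\top}\theta^*+N_t,\qquad \varphi_t\triangleq(X_{t-1},\dots,X_{t-p},U_{t-1},\dots,U_{t-q})^{\top},\tag{1}$$

where $X_t=U_t=0$ for $t\le0$ and the inputs satisfy $|U_t|\le1$. The orders $p,q\ge1$ are known, and $d\triangleq p+q$. The parameter $\theta^*=(a_1,\dots,a_p,b_1,\dots,b_q)^{\top}$ is *stable*: the roots of $z^p-\sum_i a_iz^{p-i}$ lie in the open unit disc. Hence

$$\|a\|_1\le A\triangleq2^p,\qquad \max_{s\le t}|X_s|\le G\big(1+\max_{s\le t}|N_s|\big),\tag{2}$$

where $G$ is bounded on compact sets of stable parameters.

A sensor with $K$ thresholds reports which of them are exceeded by $X_t$. For the *binary* sensor, $K=1$, the observation is $Y_t\triangleq\mathbb I(X_t\le C_t)$.

A *scheme* chooses thresholds, inputs and estimates, possibly using i.i.d. random seeds $(\xi_t)$. The thresholds at time $t$ are functions of the earlier observations and of $\xi_1,\dots,\xi_t$. The input $U_t$ and the estimate $\hat\theta_t$ may also use the observation at time $t$. A scheme is *predictable* if its thresholds at time $t$ do not use $\xi_t$.

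We set $\operatorname{sgn}(x)=1$ for $x>0$ and $\operatorname{sgn}(x)=-1$ otherwise.

### B. Basic Assumptions

Let $(N_t,\xi_t)$ be adapted to a filtration $(\mathcal F_t)$, with $\xi_t$ independent of $(\mathcal F_{t-1},N_t)$. As in [2], the noise may depend on the entire past, including the past thresholds. Write $F_t(x)\triangleq\mathbb P(N_t\le x\mid\mathcal F_{t-1})$. The following are to hold almost surely for all $t$.

**Assumption 1:** $F_t(0)=1/2$.

**Assumption 2:** There is a function $\delta:(0,\infty)\to(0,1/2]$ such that $F_t(x)\ge1/2+\delta(x)$ and $F_t(-x)\le1/2-\delta(x)$ for all $x>0$.

**Assumption 3:** There is a $\sigma\in(0,1/2]$ such that $F_t(-\sigma)\ge\sigma$ and $1-F_t(\sigma)\ge\sigma$.

The first two are the assumptions of [2]. The third excludes vanishing noise, under which a system with a pole-zero cancellation could not be identified even from exact outputs.

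We call a noise *$\kappa$-regular* if $|N_t|\le1/\kappa$ and Assumptions 1–3 hold with $\delta(x)=\kappa\min\{x,1\}$ and $\sigma=\kappa$.

### C. Main Results

**Theorem 1:** *Let $0<B_1\le B_2\le\dots$, and consider the noises that satisfy Assumptions 1–3 and $|N_t|\le B_t$.*

*(i) If*

$$\liminf_{n\to\infty}\frac{B_n}{(\log n)^{1/p}}=0,\tag{3}$$

*then the binary scheme of Section III is strongly consistent for every stable $\theta^*$ and every such noise. The scheme depends only on $p$ and $q$.*

*(ii) If (3) fails, then for every stable $\theta^0$ with $a_1\cdots a_p\ne0$ there is a stable $\theta^1\ne\theta^0$ such that no binary scheme is consistent in probability at both $\theta^0$ and $\theta^1$ for all such noises.*

For example, the envelope $B_t=\sqrt{\log(t+2)}$ permits identification with one pole, but not with two.

Let $\Theta$ be a compact set of stable parameters with nonempty interior. The *minimax error* $\varepsilon_n(K)$ is the infimum of those $\varepsilon$ for which some scheme with $K$ thresholds satisfies $\mathbb P(\|\hat\theta_n-\theta^*\|\le\varepsilon)\ge3/4$ for all $\theta^*\in\Theta$ and all $\kappa$-regular noises.

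**Theorem 2:** *For every sufficiently small $\kappa>0$, as $n\to\infty$,*

$$\varepsilon_n(1)\asymp\Big(\frac{\log\log n}{\log n}\Big)^{1/p},\qquad \varepsilon_n(K)\asymp n^{-1/(p+2)}\quad\text{for each fixed }K\ge2.$$

*The implied constants depend only on $p,q,\Theta,\kappa$ and $K$.*

**Theorem 3:** *Let $\theta^0$ be stable with $a_1\cdots a_p\neq0$. There are a $\kappa>0$ and a neighbourhood of $\theta^0$ with the following property. For every $\theta^1$ in the neighbourhood and every predictable binary scheme, there are $\kappa$-regular noises under which $\theta^0$ and $\theta^1$ give the same law to the infinite sequence of seeds and observations.*

Thus the result of [2] cannot be extended to ARX systems by any deterministic rule for updating the threshold.

## III. ONE RANDOMIZED THRESHOLD

### A. Observable Inequalities

Let $D_k\triangleq2^{-k}\mathbb Z\cap[-2^k,2^k]$, and let $\gamma$ be the mixture of the uniform distributions on $D_k$, $k\ge1$, with weights $2^{-k}$. Then $\gamma(c)\ge2^{-3k-2}$ on $D_k$. At each time we draw $C_t$ from $\gamma$ and, independently, $U_t$ uniformly from $\{-1,1\}$.

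Divide time into blocks of length $d$. If $t$ ends a block, all entries of $\varphi_t$ are generated within that block. List them chronologically, with $X_\tau$ before $U_\tau$, as $\Psi_1,\dots,\Psi_d$, and put $\Psi_{d+1}\triangleq X_t$. In Sections III and IV, the coordinates of parameter vectors are ordered in the same way.

A *letter* at position $k$ describes an observable event and has an associated factor:

- At an input position, a letter is a value $c\in\{-1,1\}$. Its factor is $\mathbb I(\Psi_k=c)$.
- At an output position, $\Psi_k=X_\tau$, a letter is a pair $(c,s)$ of a dyadic rational value and a sign. Its factor is $\mathbb I(C_\tau=c,\ \operatorname{sgn}(\Psi_k-c)=s)/\gamma(c)$.

A *word* $w=(w_1,\dots,w_k)$ consists of letters for the first $k$ positions. Its weight $W(w)$ is the product of their factors. For a word of length $d$, let $\psi(w)$ be the vector of its values.

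Fix $n$. For a quantity $Z$ defined in every block, let $\bar{\mathbb E}[Z]$ be the average, over the first $\lfloor n/d\rfloor$ blocks, of its conditional expectation at the start of the block. Almost surely, $\bar{\mathbb E}$ is the expectation under a mixture of laws of a block, each of which satisfies our assumptions. Put $S(w)\triangleq\bar{\mathbb E}[W(w)]$.

Suppose that $\Psi_k=X_\tau$, that $w$ has length $k-1$, and that $Z\ge0$ is determined by $(\mathcal F_{\tau-1},N_\tau)$. The independence of $C_\tau$ gives

$$\bar{\mathbb E}[W(w,(c,s))Z]=\bar{\mathbb E}[W(w)Z\,\mathbb I(\operatorname{sgn}(\Psi_k-c)=s)].\tag{4}$$

Similarly, appending an input letter multiplies such an expectation by $1/2$.

For a word $w$ of length $d$ and a dyadic $h>0$, define the *leak*

$$L_h(w)\triangleq\sum_{k}S\big(w_1,\dots,w_{k-1},(c_k+s_kh,s_k)\big),$$

where the sum is over the $p$ output positions and $w_k=(c_k,s_k)$. A *test* is a tuple $(h,w,c,s)$, and its value is

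$$T\triangleq S(w,(c,s))-S(w,(c,-s))-L_h(w).\tag{5}$$

**Lemma 1:** *Let $e\triangleq s(\psi(w)^{\top}\theta^*-c)$. If $e\le-Ah$, then $T\le0$. If $e\ge(A+1)h$, then $T\ge2\delta(h)S(w)-3L_h(w)$.*

*Proof.* Let $O$ be the event that some output overshoots, that is, $\operatorname{sgn}(\Psi_k-c_k-s_kh)=s_k$ at some output position $k\le d$. For each such $k$, use (4) to remove the letters at positions $d,d-1,\dots,k$. A union bound gives

$$\bar{\mathbb E}[W(w)\mathbb I(O)]\le L_h(w).$$

If $W(w)>0$ and $O$ does not occur, then $|(\varphi_t-\psi(w))^{\top}\theta^*|\le Ah$. Moreover, by (4),

$$S(w,(c,s))-S(w,(c,-s))=\bar{\mathbb E}\big[W(w)\cdot s\big(1-2F_t(c-\varphi_t^{\top}\theta^*)\big)\big].$$

The factor multiplying $W(w)$ always lies in $[-1,1]$. When $W(w)>0$ and $O$ does not occur, it is at most $0$ in the first case and at least $2\delta(h)$ in the second. Both claims follow, since $2\delta(h)\le1$. $\square$

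### B. The Algorithm

Let $\hat T$ be obtained from (5) by replacing each $S(\cdot)$ with the sample average of $W(\cdot)$ over the blocks. For $n<\max\{3,d\}$, put $\mathcal R_n\triangleq\mathbb R^d$ and $\hat\theta_n\triangleq0$.

> **THE ESTIMATE AT TIME $n$**
>
> 1. Set $k_n:=\lceil\log_2\log n\rceil$.
> 2. Compute $\hat T$ for all tests with $h\in\{1,1/2,\dots,2^{-k_n}\}$ and all values in $D_{k_n}$.
> 3. Let $\mathcal R_n$ be the set of those $\theta$ for which $s(\psi(w)^{\top}\theta-c)\ge-Ah$ holds in every test with $\hat T>n^{-1/3}$.
> 4. Find the least $m$ for which $\mathcal R_m\cap\dots\cap\mathcal R_n\ne\emptyset$, and return the point of least norm in this set. Return $0$ if $\mathcal R_n=\emptyset$.

Let $E_n$ be the event that $|\hat T-T|\le n^{-1/3}$ in all these tests. The number of tests and the contribution of each block are bounded by powers of $\log n$. The Azuma–Hoeffding inequality therefore gives, for large $n$,

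$$\mathbb P(E_n^c)\le(\log n)^{C}\exp\big(-n^{1/3}/(\log n)^{C}\big),\tag{6}$$

where $C$ depends only on $d$. By Lemma 1, $\theta^*\in\mathcal R_n$ on $E_n$.

### C. Localization

To exclude wrong parameters, we need words with small leak whose values are sufficiently spread out.

**Lemma 2:** *Suppose that the outputs up to time $n$ are bounded in absolute value by a constant $R\ge1$. Let $h\le\sigma/2$ be a power of two, and put*

$$M\triangleq2R/h,\qquad\Lambda\triangleq\log\big(2p(2/\sigma)^d/\delta(h)\big).$$

*There is a complete binary tree of words of depth $d$, with values in $h\mathbb Z\cap[-R,R]$, in which the two values following each node differ by at least $\sigma$ and every leaf $w$ satisfies*

$$\tfrac12\delta(h)S(w)\ge\max\big\{L_h(w),\ \exp(-\Lambda(M+1)^p)\big\}.\tag{7}$$

*Proof.* Put $\lambda_i\triangleq\Lambda(M+1)^{i-1}$, so that $M\sum_{j<i}\lambda_j=\lambda_i-\Lambda$. We grow the tree from the empty word. At an input position we append both letters, each of which halves $S$.

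Suppose that $w$ has been constructed and that the next position is $X_\tau$, where $\tau=t-i$. Weight the law underlying $\bar{\mathbb E}$ by $W(w)/S(w)$. Under the weighted law, let $\rho$ be the distribution of $X_\tau$ and let $\mu$ be a median of $\varphi_\tau^{\top}\theta^*$. As $W(w)$ is $\mathcal F_{\tau-1}$-measurable, Assumption 3 implies

$$\rho((\mu+\sigma,\infty))\ge\sigma/2,\qquad\rho((-\infty,\mu-\sigma])\ge\sigma/2.$$

Start from the largest multiple of $h$ not exceeding $\mu+\sigma$. Move upwards in steps of $h$, and stop at the first $c$ for which

$$\rho((c+h,\infty))\le e^{-\lambda_i}\rho((c,\infty)).$$

All visited points lie in $[-R,R]$, so there are at most $M$ steps. By (4),

$$S(w,(c,1))\ge\tfrac\sigma2e^{-M\lambda_i}S(w),\qquad S(w,(c+h,1))\le e^{-\lambda_i}S(w,(c,1)).\tag{8}$$

Moving downwards from the smallest multiple of $h$ not below $\mu-\sigma$ gives a letter $(c',-1)$ with the corresponding properties. We append these two letters. They satisfy $c-c'\ge2\sigma-2h\ge\sigma$.

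Now let $w$ be a leaf, and let $w'$ be its prefix ending at $X_{t-i}$. The first inequality of (8), applied at the later output positions, gives

$$S(w)\ge(\sigma/2)^de^{\Lambda-\lambda_i}S(w').$$

By the second inequality, the term of $L_h(w)$ belonging to $X_{t-i}$ is at most $e^{-\lambda_i}S(w')\le\delta(h)S(w)/(2p)$. Finally, applying (8) at all output positions gives $S(w)\ge(\sigma/2)^de^{\Lambda-\lambda_{p+1}}$. These two estimates prove (7). $\square$

For $\Delta\in\mathbb R^d$, define

$$[\Delta]_R\triangleq\max_k\Big(\sigma|\Delta_k|-2R\sum_{l>k}|\Delta_l|\Big).$$

If $\Delta_k$ is the last nonzero coordinate, then $[\Delta]_R\ge\sigma|\Delta_k|$ for every $R$. By homogeneity and compactness, there is also a $c_R>0$ such that $[\Delta]_R\ge c_R\|\Delta\|$.

Suppose that $E_n$ occurs, $n>2^{12}$, and

$$\Lambda(M+1)^p\le\tfrac14\log n,\qquad\max\{1/h,\ R,\ R\|\theta^*\|_1+A+2\}\le\log n.\tag{9}$$

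For each leaf $w$ and sign $s$, choose $c\in h\mathbb Z$ with $(A+1)h\le e\le(A+2)h$. This test is among those computed. Lemmas 1 and 2 give $T\ge n^{-1/4}>2n^{-1/3}$, so its constraint is imposed in Step 3. Consequently, every $\theta\in\mathcal R_n$ satisfies $|\psi(w)^{\top}(\theta-\theta^*)|\le2(A+1)h$ at every leaf. Subtracting the values at two leaves that branch at position $k$, for each $k$, we obtain

$$[\theta-\theta^*]_R\le4(A+1)h\qquad\text{for all }\theta\in\mathcal R_n.\tag{10}$$

*Proof of Theorem 1(i).* By (6) and the Borel–Cantelli lemma, almost surely $E_n$ occurs for all $n$ from some $n_0$ on. The sets $\mathcal R_{n_0}\cap\dots\cap\mathcal R_n$ are closed, convex and decreasing, and they contain both $\theta^*$ and $\hat\theta_n$.

Let $\theta\ne\theta^*$, and let $\Delta_k$ be the last nonzero coordinate of $\theta-\theta^*$. Fix a power of two $h\le\sigma/2$ with $4(A+1)h<\sigma|\Delta_k|$. By (2), we can take $R=O(B_n)$. Then (3) implies that (9) holds infinitely often, and at those times (10) excludes $\theta$.

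The sets therefore decrease to $\{\theta^*\}$. By compactness they eventually miss any given sphere centred at $\theta^*$, and by convexity they then lie inside it. $\square$

*Proof of Theorem 2, upper bound for $K=1$.* Here $R$ is a constant and $\Lambda=\log(1/h)+O(1)$. Take $h$ within a factor of two of $C(\log\log n/\log n)^{1/p}$, with $C$ a large constant. Then (9) holds for all large $n$, uniformly on $\Theta$. On $E_n$ we have $\hat\theta_n\in\mathcal R_n$, so the claim follows from (6) and (10). $\square$

## IV. TWO THRESHOLDS

With two thresholds, an output can be placed in a short interval directly.

*Proof of Theorem 2, upper bound for $K\ge2$.* Use the blocks and inputs of Section III. Let $R\ge1$ exceed the bound in (2), and divide $(-R,R]$ into $m$ equal windows. At each of the $p$ output positions, put two thresholds at the ends of a uniformly chosen window. Call the block *resolved* if all $p$ outputs fall in their windows. Let $\psi$ be $\varphi_t$ with the outputs replaced by the midpoints of the chosen windows.

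Given the past and the current noise, a window is hit with probability exactly $1/m$. Hence a block is resolved with conditional probability $m^{-p}$. Conditioning on this event changes neither the conditional noise distributions $F_\tau$ nor the law of the inputs. Let $\mathbb P^+$ denote probability given this event and the history before the block.

For any $\Delta$, let $k$ attain the maximum in $[\Delta]_R$. Given what precedes it, $\Psi_k$ has probability at least $\kappa$ on each of two half-lines that are $2\kappa$ apart. On one of them, $|\sum_{l\le k}\Delta_l\Psi_l|\ge\kappa|\Delta_k|$. Thus

$$\mathbb P^+\big(|\varphi_t^{\top}\Delta|\ge c_R\|\Delta\|\big)\ge\kappa.\tag{11}$$

Let $r_0$ be the diameter of $\Theta$. We describe a stage that halves a known ball of radius $r\le r_0$ containing $\theta^*$. For a small constant $\rho\le1/4$, take a $\rho r$-net of the ball with at most $(3/\rho)^d$ points, and set $m\triangleq\lceil R/(\rho r)\rceil$.

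Each pair $\theta',\theta''$ of net points at distance at least $r/4$ plays a match lasting $J$ blocks. Put $\Delta\triangleq\theta'-\theta''$. In each block, compare $X_t$ with $C_t\triangleq\psi^{\top}(\theta'+\theta'')/2$ and record

$$Z\triangleq\operatorname{sgn}(X_t-C_t)\operatorname{sgn}(\psi^{\top}\Delta)\,\mathbb I\big(\text{resolved},\ |\psi^{\top}\Delta|\ge c_Rr/8\big).$$

A positive total is a win for $\theta'$, and a negative total is a win for $\theta''$.

Suppose that $\|\theta'-\theta^*\|\le\rho r$. In a resolved block,

$$\varphi_t^{\top}\theta^*-C_t=\tfrac12\psi^{\top}\Delta+O(\rho r),\qquad\psi^{\top}\Delta=\varphi_t^{\top}\Delta+O(\rho r).$$

Choose $\rho$ so that both error terms are at most $c_Rr/32$. By (11), $\mathbb P^+(Z\ne0)\ge\kappa$. Whenever $Z\neq0$, the conditional median of $X_t$ is at least $c_Rr/32$ away from $C_t$, on the side favouring $\theta'$. Therefore, given the history before the block,

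$$\mathbb E[Z]\ge c_1rm^{-p},\qquad\mathbb E[Z^2]\le m^{-p},$$

for a constant $0<c_1\le1/r_0$. Apply $e^{-x}\le1-x+x^2$ with $x=c_1rZ/2$, followed by Markov's inequality. This shows that $\theta'$ fails to win with probability at most $\exp(-c_2Jr^{p+2})$, for a constant $c_2>0$.

The stage returns a point that won all its matches, or an arbitrary net point if there is none. If $\theta'$ wins all its matches, the returned point is within $r/4$ of $\theta'$, hence within $r/2$ of $\theta^*$.

Run stages $i=0,\dots,I-1$ with $r_i=2^{-i}r_0$ and $J_i=\lceil C(I-i)r_i^{-(p+2)}\rceil$. For a large constant $C$, the failure probabilities sum to at most $1/4$. The total number of observations is $O(r_I^{-(p+2)})$, which proves the bound. $\square$

This scheme uses only one bit of each observation, so its advantage comes from testing intervals instead of half-lines. With exact outputs every block is resolved, and the same argument gives the rate $n^{-1/2}$.

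## V. LOWER BOUNDS

### A. Masking the Median

The next lemma splits a prescribed density into components with prescribed medians. We write $\mathbf 1_x$ for the unit mass at $x$.

**Lemma 3:** *Let $g$ be an even probability density that equals a constant $g_0\ge1/4$ on $[-1,1]$. Let $\pi$ be a positive probability vector on a finite set, and let $m(x)\in[-v,v]$ for each element $x$. Suppose that two elements $x_\pm$ satisfy $\pm m(x_\pm)\ge u>0$ and $\pi(x_\pm)\ge\eta>0$. For $|y|>1$, let $\nu_y\ge\pi/2$ be probability vectors such that, for all $x$,*

$$\int_{|y|>1}\Big|\frac{\nu_y(x)}{\pi(x)}-1\Big|\,g(y)\,dy+\frac v\eta\le\frac1{16}.\tag{12}$$

*Put $\zeta\triangleq u/(2v)$. Then there are probability vectors $\pi(\cdot\mid y)\ge\zeta\pi$, equal to $\nu_y$ for $|y|>1$, such that for each $x$ the function $y\mapsto\pi(x\mid y)g(y)/\pi(x)$ has mass $1/2$ on each side of $m(x)$.*

*Proof.* Let $\tau\triangleq-\frac{\zeta}{1-\zeta}\sum_x\pi(x)m(x)$. Since $\zeta\le1/2$, we have $|\tau|\le u$. For $|y|\le1$, define

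$$\pi(\cdot\mid y)\triangleq\begin{cases}(1+f_-)\pi,&-1\le y<-v,\\ \zeta\pi+(1-\zeta)\mathbf 1_{x_+},&-v\le y\le\tau,\\ \zeta\pi+(1-\zeta)\mathbf 1_{x_-},&\tau<y\le v,\\ (1+f_+)\pi,&v<y\le1.\end{cases}$$

The extra mass given to $x_+$ lies below $m(x_+)$, and that given to $x_-$ lies above $m(x_-)$. The two conditions of mass $1/2$ are thus equivalent to

$$\begin{aligned}(1-v)f_\mp(x)={}&\frac1{g_0}\int_{\mp y>1}\Big(1-\frac{\nu_y(x)}{\pi(x)}\Big)g(y)\,dy+v-\zeta(v\pm m(x))\\&-(1-\zeta)(v\pm\tau)\frac{\mathbb I(x=x_\pm)}{\pi(x)}.\end{aligned}$$

We take this as the definition of $f_\mp$. The right-hand side has $\pi$-mean zero by the choice of $\tau$. By (12), its absolute value is at most $1/4$, and $v\le1/16$. Hence $|f_\pm|\le1/2$, so $(1+f_\pm)\pi$ are probability vectors bounded below by $\zeta\pi$. $\square$

### B. Construction of the Noises

Fix a scheme and a stable $\theta^0$ with $\alpha\triangleq\min_i|a_i|>0$. For a small $h>0$, put

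$$u\triangleq\alpha h/4,\qquad v\triangleq3\|a\|_1h,\qquad\zeta\triangleq u/(2v),\qquad\zeta_1\triangleq(\zeta/3)^p.$$

The constants $\zeta$ and $\zeta_1$ do not depend on $h$. We construct one noise for $\theta^0$ and another for an alternative $\theta^1$. We also give the user additional information, which can only make the two easier to distinguish.

*Announcements.* The output will be $X_t=z_t+y$. The centre $z_t$ and the interval supporting $y$ are known before time $t$. The thresholds cut the range of $X_t$ into at most $K+1$ pieces.

Divide each piece of length at least $2h$ into an even number of equal cells, with length in $[h,2h)$. Match the first cell with the second by translation, the third with the fourth, and so on. If $X_t$ falls in such a piece, announce the unordered pair consisting of $X_t$ and its partner. Set $H_t=0$ if $X_t$ is the member closer to $z_t$, and $H_t=1$ otherwise.

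If $X_t$ falls in a shorter piece, announce $X_t$, set $H_t=0$, and call $t$ *exposed*. Times $t\le0$ also count as exposed.

The *record* consists of the seeds and the announcements. It determines all observations, inputs and estimates. Given the record before time $t$, the regressor is a function $\varphi_t(x)$ of the hidden *state* $x=(H_{t-p},\dots,H_{t-1})$. Let $\pi^i_t$ be the conditional law of the state under $\theta^i$. Write $\mathbf 0$ for the zero state and $e_s$ for the state in which only $H_s=1$. We require

$$|\varphi_t(x)^{\top}(\theta^1-\theta^0)|\le u\qquad\text{for all }t\text{ and }x.\tag{13}$$

Except in the proof of Theorem 3, we obtain $\theta^1$ by adding $u$ to $b_1$, so that (13) holds.

*Masking steps.* Using the record alone, choose a non-exposed time $s$ among the last $p$, called the *carrier*. Also choose a density $g$ as in Lemma 3, nonincreasing in $|y|$. Put

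$$z_t\triangleq\tfrac12\big(\varphi_t(\mathbf 0)+\varphi_t(e_s)\big)^{\top}\theta^0,\qquad m^i(x)\triangleq\varphi_t(x)^{\top}\theta^i-z_t.$$

Under $\theta^0$, the predictions of the states $\mathbf 0$ and $e_s$ differ by at least $\alpha h=4u$. By (13), these states can serve as $x_\pm$ under both parameters, and $|m^i(x)|\le2h\|a\|_1+u\le v$. We verify (12) in each application below.

Apply Lemma 3 to $\pi^i_t$ and $m^i$. If the actual state is $x$, draw $y$ from the density $\pi^i_t(x\mid y)g(y)/\pi^i_t(x)$. Then $N_t=y-m^i(x)$ has conditional median zero, and its conditional density is at least $\zeta/4$ on $[-1/2,1/2]$. Assumptions 1–3 thus hold with $\delta(x)=\kappa\min\{x,1\}$ and $\sigma=\kappa$, for any $\kappa\le\zeta/16$.

Given only the record, $y$ has density $g$ under both parameters. Therefore *a masking step extends the record with the same conditional law under $\theta^0$ and $\theta^1$*.

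Suppose that the pair $z_t+y_0,\ z_t+y_1$ is announced, where $|y_0|\le|y_1|$. By Bayes' rule, $H_t=j$ has probability proportional to $g(y_j)$. Given $H_t=j$, the previous state has law $\pi^i_t(\cdot\mid y_j)$.

*Bare steps.* If the last $p$ times are all exposed, then $\varphi_t$ is known. Put

$$z_t\triangleq\varphi_t^{\top}\theta^0,\qquad \mu\triangleq\varphi_t^{\top}(\theta^1-\theta^0),\qquad \rho\triangleq\mu/(1-|\mu|).$$

Under $\theta^0$, let $y$ be uniform on $[-1,1]$. Under $\theta^1$, give it the density $(1+\rho\operatorname{sgn}y)/2$ on $[-1,1]$, whose median is $\mu$. For small $h$, Assumptions 1–3 hold as before, and both members of an announced pair have probability at least $1/3$. The Kullback–Leibler divergence between the two laws is

$$-\tfrac12\log(1-\rho^2)\le4u^2.\tag{14}$$

At $t=1$ the laws coincide, because $\varphi_1=0$.

*Bounds on the state probabilities.* Let $\omega_s$ be the conditional probability of $H_s=1$ just after the announcement at time $s$. Consider a prescribed pattern of recent bits. Since $\pi(\cdot\mid y)\ge\zeta\pi$, extending the pattern by a zero multiplies its conditional probability by at least $\zeta/3$. Extending it by $H_s=1$ multiplies that probability by at least $\zeta\omega_s$. Hence all states compatible with the record have positive probability, and

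$$\pi^i_t(\mathbf 0)\ge\zeta_1,\qquad\pi^i_t(e_s)\ge\zeta_1\omega_s.\tag{15}$$

We will use the usual two-point argument. If the laws of the record up to time $n$ are within total variation distance $1/4$, then

$$\min_{i\in\{0,1\}}\mathbb P^i\big(\|\hat\theta_n-\theta^i\|<\tfrac12\|\theta^1-\theta^0\|\big)\le5/8.\tag{16}$$

For Theorem 2, we take $\theta^0$ in the interior of $\Theta$, with all $a_i\ne0$.

### C. Predictable Schemes and Several Thresholds

*Proof of Theorem 3.* The threshold $C_t$ is determined by the record before time $t$. Choose $\ell\in\{1,2\}$ such that $\big||C_t-z_t|-\ell\big|\ge1/2$, and let $g$ be uniform on $[-\ell,\ell]$. Every piece then has length at least $1/2$. For small $h$, no positive time is exposed and $\omega_t=1/2$.

At $t=1$, take $z_1=0$ and draw $y$ from $g$ under both parameters. Afterwards use masking steps with carrier $t-1$, $\nu_y=\pi^i_t$ and $\eta=\zeta_1/2$. By (15), Lemma 3 applies for a small fixed $h$.

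Every assignment of the hidden bits defines a trajectory with $|X_t-\varphi_t^{\top}\theta^0|\le3$. By (2), the vectors $\varphi_t(x)$ are uniformly bounded, so (13) holds for all $\theta^1$ near $\theta^0$. Both noises are bounded by $3$, and the two infinite records have the same law. $\square$

*Proof of Theorem 2, lower bound for $K\ge2$.* Let $g$ be uniform on $[-1,1]$. If one of the last $p$ times is not exposed, use the latest such time as the carrier of a masking step, with $\eta=\zeta_1/3$. Condition (12) holds for small $h$. Otherwise use a bare step. Both noises are bounded by $2$.

Under $\theta^0$, the variable $y$ is uniform given the earlier record. Each time is thus exposed with conditional probability at most $(K+1)h$, and a step $t>p$ is bare with probability at most $((K+1)h)^p$. By (14) and the chain rule, the divergence between the records up to time $n$ is at most

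$$4u^2\big(p+n((K+1)h)^p\big).$$

Take $h=cn^{-1/(p+2)}$ with a small constant $c>0$. Pinsker's inequality then gives (16), so $\varepsilon_n(K)\ge u/2$. $\square$

### D. Randomized Binary Schemes

A single threshold can expose an output only near an end of its range. We make this very unlikely by giving $g$ increasingly steep tails. Bits generated in a steep tail are nearly deterministic, so they are too weak to be carriers. We use the freedom in $\nu_y$ to restore the uncertainty of one such bit when another equally rare one appears.

**Lemma 4:** *Let $h$ be sufficiently small, depending only on $\theta^0$, and let $1\le\ell_1\le\ell_2\le\dots$. For every binary scheme there are noises for $\theta^0$ and $\theta^1$ that satisfy $|N_t|\le(p+2)\ell_t$ and Assumptions 1–3, with the constants above, such that the records up to any time $n$ are within total variation distance*

$$h+\sum_{t=2}^nh^{(\ell_t/(8h))^p}.\tag{17}$$

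*Proof.* The first step is bare, and it is exposed with probability at most $h$. In that case we declare *failure*. Otherwise $\omega_1=1/2$, and we say that time $1$ has level $1$.

At a time $t\ge2$, write $\ell=\ell_t$ and

$$\lambda_r\triangleq\tfrac12\log(1/h)\,\Big(\frac{\ell}{8h}\Big)^{r-1},\qquad r=1,\dots,p+1.$$

Let $g(y)=g_0e^{-\Phi(|y|)}$ for $|y|\le1+p\ell$, and $g(y)=0$ elsewhere. Here $\Phi$ is continuous, vanishes on $[0,1]$, and has slope $\lambda_r/(2h)$ on $[1+(r-1)\ell,1+r\ell]$. For small $h$, we have $1/4\le g_0\le1/2$.

Define the *level* of $y$ as the least $r\ge1$ with $|y|+2h\le1+r\ell$. At level $r\ge2$,

$$\Phi(|y|)\ge\lambda_{r-1}\frac{\ell-2h}{2h}\ge2\lambda_r.$$

Integrating the exponential tail shows that

$$\text{the $g$-probability of level $r\ge2$ is at most }e^{-2\lambda_r}.\tag{18}$$

The level of a non-exposed time is that of its inner point $y_0$. We declare failure if $t$ is exposed or has level $p+1$. In either case the actual $y$ has level $p+1$. By (18), failure has conditional probability at most $e^{-2\lambda_{p+1}}$, which is the summand in (17). After a failure, continue with i.i.d. uniform noise on $[-1,1]$ and announce the outputs.

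It remains to show that a masking step is available at every $t\ge2$ before failure.

*Choice of $\nu_y$.* Suppose that an earlier time $s$ has level $r$. Its two points are less than $2h$ apart, in a region where the slope of $\Phi$ was at most the current value of $\lambda_r/(2h)$. Hence $\omega_s\ge e^{-\lambda_r}/2$, and (15) gives

$$\pi^i_t(e_s)\ge\zeta_1e^{-\lambda_r}/2.\tag{19}$$

Let $y$ have level $r\in\{2,\dots,p\}$. If some of the last $p$ times have level $r$, let $s$ be the latest of them and set

$$\nu_y\triangleq\tfrac12(\pi^i_t+\mathbf 1_{e_s}).\tag{20}$$

In all other cases set $\nu_y\triangleq\pi^i_t$. By (18) and (19), the integral in (12) is at most

$$\sum_{r=2}^p e^{-2\lambda_r}\,e^{\lambda_r}/\zeta_1\le p\sqrt h/\zeta_1.$$

Take $\eta\triangleq\zeta_1\sqrt h/2$. Then $v/\eta=O(\sqrt h)$, so (12) holds for small $h$. By (15), we also have $\pi^i_t(\mathbf 0)\ge\eta$.

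*Choice of the carrier.* If one of the last $p$ times has level $1$, take it as the carrier $s$. Then (19) gives $\pi^i_t(e_s)\ge\eta$. This case includes $2\le t\le p+1$.

Otherwise the last $p$ times have levels in $\{2,\dots,p\}$, so two of them have the same level. Let $s<s'$ be successive occurrences of that level. Just after time $s'$, the value $H_{s'}=0$ had conditional probability at least $1/2$. Given this value, (20) assigned probability at least $1/2$ to the preceding state $e_s$. At most $p-2$ steps have occurred since then. Extending this pattern by zeros gives

$$\pi^i_t(e_s)\ge\tfrac14(\zeta/3)^{p-2}\ge\eta.$$

Thus $s$ is a valid carrier under both parameters.

The two records can therefore be coupled to agree until failure, which proves (17). Finally, $|N_t|\le1+p\ell_t+v\le(p+2)\ell_t$. $\square$

*Proof of Theorem 2, lower bound for $K=1$.* Take $\ell_t=1$, so that both noises are $\kappa$-regular for small $\kappa$. Let $h=c(\log\log n/\log n)^{1/p}$. If the constant $c>0$ is small, then

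$$\frac{\log(1/h)}{(8h)^p}\ge2\log n$$

for all large $n$. The bound (17) is at most $h+1/n$, and (16) gives $\varepsilon_n(1)\ge u/2$. $\square$

*Proof of Theorem 1(ii).* Put $\ell_t\triangleq(\log(t+2))^{1/p}$. As (3) fails, there is a $\beta>0$ such that $B_t\ge\beta(p+2)\ell_t$ for all $t$. Dividing the outputs, the noise, the thresholds and $b$ by $\beta$, we may assume that $\beta=1$.

The summand in (17) is now $(t+2)^{-\log(1/h)/(8h)^p}$. For a small fixed $h$, the bound (17) is at most $1/4$ for every $n$. Thus (16) holds at all times, for a single pair of parameters and a single pair of noises. The scheme cannot be consistent for both. $\square$

## VI. CONCLUDING REMARKS

We have determined when stable ARX systems can be identified from a binary sensor under a conditional median assumption. Identification requires a randomized threshold and a noise envelope satisfying (3). For bounded regular noise, the logarithm of the sample size needed for accuracy $\varepsilon$ is of order $\varepsilon^{-p}\log(1/\varepsilon)$. With two thresholds, the sample size itself is of order $\varepsilon^{-(p+2)}$. A window comparator is therefore far more useful than a single comparator when the system has poles and little is known about the noise.

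These are worst-case results over the noise class of [2], and they do not rule out faster identification under i.i.d. noise. Our lower bounds for randomized schemes use noises that depend on past thresholds. The optimal rates for noise that may depend on past inputs and outputs, but not on the thresholds, remain open.

## REFERENCES

[1] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65:181–237, 1983.

[2] B. Cs. Csáji and E. Weyer. System identification with binary observations by stochastic approximation and active learning. In *Proceedings of the 50th IEEE CDC and European Control Conference*, 2011.

[3] B. Cs. Csáji and E. Weyer. Recursive estimation of ARX systems using binary sensors with adjustable thresholds. In *Proceedings of the 16th IFAC Symposium on System Identification*, 2012.

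[4] J. Guo, Y. Wang, W. Xue, Y. Zhao, and J.-F. Zhang. Binary identification of FIR systems under nonstationary noise with unknown distributions. arXiv:2612.39257, 2026.

[5] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685, 1952.

[6] S. Khan and E. Tamer. Irregular identification, support conditions, and inverse weight estimation. *Econometrica*, 78:2021–2042, 2010.

[7] X. Liu, J. Ke, M. Shao, and Y. Zhao. Asymptotically efficient recursive identification under one-bit communications achieving original CRLB. arXiv:2603.11964, 2026.

[8] C. F. Manski and E. Tamer. Inference on regressions with interval data on a regressor or outcome. *Econometrica*, 70:519–546, 2002.

[9] D. Marelli, K. You, and M. Fu. Identification of ARMA models using intermittent and quantized output observations. *Automatica*, 49:360–369, 2013.

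[10] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[11] L. Y. Wang, G. G. Yin, J.-F. Zhang, and Y. Zhao. *System Identification with Quantized Observations*. Birkhäuser, 2010.

[12] K. You. Recursive algorithms for parameter estimation with adaptive quantizer. *Automatica*, 52:192–201, 2015.

[13] W. Zhao, H.-F. Chen, R. Tempo, and F. Dabbene. Recursive nonparametric identification of nonlinear systems with adaptive binary sensors. *IEEE Transactions on Automatic Control*, 62:3959–3971, 2017.
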